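# The Copy Cost of Information-Calibrated Recovery: Reversing Noise with an Unknown Reference State

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-calibrated quantum diffusion asks each reverse step to keep its log-fidelity loss below the Holevo information $\Delta$ erased by the forward step. The channel that attains this budget is built from the average state of the data, which a learner does not know. We study the smallest worst-case excess over $\Delta$ when the reverse step consumes $n$ unlabeled training states whose average has rank at most $r$ in dimension $d$.

For every known forward channel we achieve excess at most $\log\frac{n+rd}{n+1}$. For complete dephasing this is optimal up to constants when $r\ge3$, $d$ is large and $n\ge rd$. For a depolarizing step of strength $q$ we achieve $\min\{2q,\,3r\sqrt{q/n},\,rd/n\}$, so the number of copies need not grow with the dimension. We prove a matching lower bound for the first depolarizing step when $q\le1/2$, $r\ge2$ and $d$ is large. It holds whenever $qn$ is at most a small multiple of $d^2$, and beyond that range if $q\log(d/r)\le1$ and $n\le e^d$. The lower bounds allow arbitrary joint processing of the training states and the noisy input.

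## 1 Introduction

Quantum diffusion models generate an ensemble of states by learning to undo a sequence of noisy channels (Zhang et al., 2024; Kwun et al., 2025). Qian et al. (2026) proposed to measure each step by the Holevo information $\Delta$ that it erases. By universal recoverability, one label-independent channel reverses the step with average log-fidelity loss at most $\Delta$. They therefore treat $\Delta$ as a physically attainable budget and impose it as a training constraint.

This attainability statement assumes knowledge of the average state $\sigma$ of the ensemble. The generalization theorem of Qian et al. uses exactly evaluated losses, and their finite-shot results use full tomography. They point to cheaper estimators, and to other forward channels such as dephasing, as natural extensions. How many physical training states does any method need in order to meet the budget?

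We study this question in a permissive model. An unlabeled training state is a copy of $\sigma$, and the reverse step may be any channel acting on the noisy input together with $n$ such copies. It need not learn a description of $\sigma$, and it need only work once. Even so, for dephasing the cost of excess $\varepsilon$ is of order $rd/\varepsilon$, which is the scale of tomography. Depolarization behaves differently. There it suffices to decide whether the input is data or noise, and this can be done without paying for the ambient dimension.

We make three contributions.

- **Universal recovery from copies.** For every known channel we prove a recovery inequality in which the recovery map receives only copies of the reference state and a bound on its rank. The excess is at most $\log\frac{n+rd}{n+1}$, with no dependence on small eigenvalues (Theorem 1).
- **Dimension-free recovery along depolarization.** Every depolarizing step of strength $q$ can be reversed within $\varepsilon$ of its budget using $\lceil 9qr^2/\varepsilon^2\rceil$ copies (Theorem 3).
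- **Matching lower bounds.** In large dimension, the first result is optimal up to constants for complete dephasing when $r\ge3$ and $n\ge rd$ (Theorem 5). The second is optimal for the first depolarizing step when $q\le1/2$, $r\ge2$ and $qr/d\le\varepsilon<cq$, for a universal $c>0$. Without a rank restriction, that step costs $\Theta(d^2/\varepsilon)$ copies for $d^2e^{-d}\le\varepsilon<cq$ (Theorem 4 and Corollary 6).

## 2 Related work

The budget rests on the universal recovery theorem of Junge et al. (2018) and on the ensemble recovery bounds of Buscemi et al. (2016). We use the strengthening by Sutter et al. (2017). In these results the recovery map is a function of a known reference state. Qian and Qian (2026) develop information scheduling further for state-resolved trajectories.

Several works implement the Petz map itself. Gilyén et al. (2022) use block-encodings, Utsumi et al. (2025) use samples of the reference state, and Lautenbacher et al. (2026) analyze a tomographic implementation. Their costs involve dimensions or spectral parameters. Zhu et al. (2026) treat the different problem of an unknown forward channel. We ask only for the recovery guarantee and allow any channel that delivers it.

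The best earlier bound we know for this task comes from tomography. Flammia and O'Donnell (2024) obtain $D(\sigma\|\hat\sigma)\le\varepsilon$ from $\widetilde O(rd/\varepsilon)$ copies, and using $\hat\sigma$ as the reference adds at most $D(\sigma\|\hat\sigma)$ to the budget. Theorem 1 removes the logarithmic factors, and Theorem 3 removes the dimension. Tomography lower bounds do not apply to our model, because the reverse step outputs no estimate.

Our tools have several precedents.

- For a pure reference and the channel that discards its input, the construction in Theorem 1 is the cloner of Werner (1998). Lemm and Wilde (2017) studied that cloner as a recovery map.
- Analyzing mixed copies through symmetric purifications is central to Pelecanos et al. (2025), and using swaps to apply a state as an operator goes back to Lloyd et al. (2014).
- Classifying data against noise is the idea of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Quantum classifiers programmed by copies are studied by Fanizza et al. (2019).
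- The lower bounds use the optimal transposition fidelity of Buscemi et al. (2003) and an operator form of the first-moment bound for longest increasing subsequences (Hammersley, 1972).

## 3 The recovery budget with an unknown reference state

Let $\mathcal E=\{p_x,\rho_x\}$ be a finite ensemble on $Q=\mathbb C^d$ with average $\sigma=\sum_xp_x\rho_x$. Logarithms are natural, $S$ is the von Neumann entropy, $h$ is the binary entropy, and $D(\rho\|B)=\operatorname{Tr}\rho(\log\rho-\log B)$. We write

$$
F_{\rm r}(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1,\qquad
\chi(\mathcal E)=\sum_xp_xD(\rho_x\|\sigma),\qquad
\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)\tau,
$$

where $\tau=\mathbb I/d$. A known forward channel $\mathcal N$ has budget $\Delta=\chi(\mathcal E)-\chi(\mathcal N\mathcal E)$.

An *$n$-copy reverse step* is a channel $\mathcal R$ that takes the noisy input and $n$ copies of $\sigma$ and returns a state on $Q$. Its loss, and the minimax excess, are

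$$
L=-2\sum_xp_x\log F_{\rm r}\bigl(\rho_x,\mathcal R(\mathcal N(\rho_x)\otimes\sigma^{\otimes n})\bigr),
\qquad
\mathsf{Ex}_{n,r}(\mathcal N)=\inf_{\mathcal R}\ \sup_{\mathcal E:\ \operatorname{rank}\sigma\le r}(L-\Delta).
$$

Throughout, $n\ge1$ and $1\le r\le d$.

Lower bounds on $\mathsf{Ex}_{n,r}$ also cover stochastic reverse kernels and learners that first train on the copies. The reason is that $-\log F_{\rm r}(\rho,\cdot)$ is convex. The loss averaged over latent variables and training outcomes is therefore at least the loss of the averaged channel.

**Theorem 1 (Universal recovery from copies).** *For every channel $\mathcal N$ there is an $n$-copy reverse step $\mathcal R$, depending only on $\mathcal N$, $n$ and $r$, with the following property. If $\sigma$ has rank at most $r$ and $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, then*

$$
-2\log F_{\rm r}\bigl(\rho,\mathcal R(\mathcal N(\rho)\otimes\sigma^{\otimes n})\bigr)
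\le D(\rho\|\sigma)-D\bigl(\mathcal N(\rho)\|\mathcal N(\sigma_n)\bigr),
\qquad \sigma_n=\frac{n\sigma+r\mathbb I}{n+1}.
\tag{1}
$$

*Consequently,*

$$
\mathsf{Ex}_{n,r}(\mathcal N)\le\log\frac{n+rd}{n+1}\le\frac{rd}{n}.
\tag{2}
$$

The construction replaces the unknown reference by a fixed operator on the input $Q_0$ and the copies $Q_1,\dots,Q_n$:

$$
Y_n=\frac{[J_n+r\mathbb I]_+}{n+1},\qquad J_n=\sum_{j=1}^n\operatorname{SWAP}_{0j}.
\tag{3}
$$

Here $[\cdot]_+$ is the positive part. After averaging over the copies, $\log Y_n$ lies between $\log\sigma$ and $\log\sigma_n$. Thus $Y_n$ plays the role of Laplace's add-one rule, but the copies are never measured to form an estimate. The proof is in Appendix A.

## 4 Beyond tomography: dimension-free recovery along depolarization

A depolarizing step keeps its input with probability $1-q$, replaces it by $\tau$ otherwise, and forgets which event occurred. A reverse step can try to recover this flag. It then keeps the input if the flag says data, and substitutes a training state if the flag says noise.

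Let $\eta$ be an auxiliary state, and let $0\le G\le\mathbb I$ act on the input and the auxiliary system. Define

$$
\begin{aligned}
\mathsf C_G(\rho)&=-(1-q)\operatorname{Tr}[(\rho\otimes\eta)\log G]-q\operatorname{Tr}[(\tau\otimes\eta)\log(\mathbb I-G)],\\
\mathsf H(\rho)&=h(q)+(1-q)S(\rho)+q\log d-S(\mathcal D_{1-q}(\rho)).
\end{aligned}
$$

The first quantity is the cross-entropy of $G$ as a predictor of the flag. The second is the conditional entropy of the flag given the noisy state, so it is nonnegative.

**Proposition 2 (Recovery from flag prediction).** *Let $0<q<1$. There is a channel $\mathcal R_G$, depending only on $G$, such that for every $\eta$ and every ensemble with average $\omega$,*

$$
-2\sum_xp_x\log F_{\rm r}\bigl(\rho_x,\mathcal R_G(\mathcal D_{1-q}(\rho_x)\otimes\eta\otimes\omega)\bigr)
\le\Delta+\mathsf C_G(\omega)-\mathsf H(\omega),
\tag{4}
$$

*where $\Delta$ is the budget of $\mathcal D_{1-q}$.*

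The recovery excess is thus bounded by the excess risk of a binary classifier. Taking $G$ to be a rational function of $Y_{n-1}$ gives the next theorem, which applies to every step of every depolarizing schedule. We write $\chi(\lambda)=\chi(\mathcal D_\lambda\mathcal E)$.

**Theorem 3 (Dimension-free depolarizing recovery).** *Let $0<\lambda\le1$, $0<q\le1$ and $\lambda'=(1-q)\lambda$. There is a channel $\mathcal R$, depending only on $d,r,n,\lambda,q$, such that every ensemble whose clean average $\sigma$ has rank at most $r$ satisfies*

$$
\begin{aligned}
&-2\sum_xp_x\log F_{\rm r}\bigl(\mathcal D_\lambda(\rho_x),\mathcal R(\mathcal D_{\lambda'}(\rho_x)\otimes\sigma^{\otimes n})\bigr)\\
&\qquad\le\chi(\lambda)-\chi(\lambda')+\min\Bigl\{2q,\ 3r\sqrt{\frac qn},\ \frac{rd}n\Bigr\}.
\end{aligned}
\tag{5}
$$

Both proofs are in Appendix B.

The dimension-free rate requires keeping the copies quantum. Suppose that a learner measures them and then selects a channel. Take $\lambda=1$ and an ensemble consisting of one Haar-random pure state, so that $\Delta=0$. On the noise branch, the output is prepared from the measurement record alone. Its mean squared fidelity is then at most $(n+1)/(n+d)$, by the optimal state-estimation bound (Bruß and Macchiavello, 1999). Since $-\log y\ge1-y$, such a learner has worst-case excess at least $q(d-1)/(n+d)$, even at rank one.

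## 5 From attainable budgets to matching lower bounds

Each of the three terms in (5) is necessary.

**Theorem 4 (Depolarizing lower bound).** *There are universal constants $c,c_0\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$, $2\le r\le d$ and $0<q\le1/2$. Suppose that at least one of these conditions holds:*

*(a) $qn\le c_0d^2$;*

*(b) $q\log(d/r)\le1$ and $n\le e^d$.*

*Then*

$$
\mathsf{Ex}_{n,r}(\mathcal D_{1-q})\ge c\min\Bigl\{q,\ r\sqrt{\frac qn},\ \frac{rd}n\Bigr\}.
\tag{6}
$$

*The bound already holds for ensembles of two commuting states.*

The conditions on $q$ include the step sizes used in diffusion. Since $\chi(\lambda)$ is convex, the first step of a $T$-step equal-information grid has $q\le1/T$. Both conditions on $q$ are met once $T\ge\max\{2,\log d\}$.

The hard ensembles place a small mass $m$ on an unknown subspace of dimension about $r$. Only about $mn$ copies carry information on that subspace. When $mn\ge r^2$, any test that usually accepts its members also accepts noise with probability at least of order $r^2/(mn)$. The falsely accepted noise then has mass at least of order $qr^2/(mn)$. This exceeds the signal $m$ when $m$ is below $r\sqrt{q/n}$. Appendix C gives the proof.

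The next result shows that the dimension-free rate does not extend to dephasing.

**Theorem 5 (Dephasing lower bound).** *Let $\mathcal Z$ be complete dephasing in the computational basis. There are universal constants $c>0$ and $d_0$ such that, for $d\ge d_0$, $3\le r\le d$ and all $n\ge1$,*

$$
\mathsf{Ex}_{n,r}(\mathcal Z)\ge c\min\{1,\ rd/n\}.
\tag{7}
$$

In the hard ensembles, a reverse step that sees the basis state $|i\rangle$ must prepare a state correlated with the column $\sigma|i\rangle$. The training set effectively supplies at most about $n/d$ copies of the *complex conjugate* of the relevant vector. Conjugating that vector takes of order $r$ copies. The proof is in Appendix D.

**Corollary 6 (Copy cost of the budget).** *Let $n^\star$ be the least $n$ with $\mathsf{Ex}_{n,r}(\mathcal N)\le\varepsilon$, and let $d\ge d_0$. In the depolarizing rows, assume $q\le1/2$, $r\ge2$ and $\varepsilon<cq$. Then, with universal implied constants:*

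| Forward channel | Further conditions | $n^\star$ |
|---|---|---|
| $\mathcal D_{1-q}$ | $\varepsilon\ge qr/d$ | $\Theta(qr^2/\varepsilon^2)$ |
| $\mathcal D_{1-q}$ | $rd\,e^{-d}\le\varepsilon\le qr/d$ and $q\log(d/r)\le1$ | $\Theta(rd/\varepsilon)$ |
| $\mathcal Z$ | $r\ge3$ and $0<\varepsilon<c$ | $\Theta(rd/\varepsilon)$ |

## 6 Discussion and conclusion

The recovery budget survives the removal of a known reference state, at a cost that depends on the forward channel. Without a rank restriction, the second row of Corollary 6 gives $\Theta(d^2/\varepsilon)$ copies for a single depolarizing step. In that range, no choice of shadows, circuit architecture or quantum memory improves the worst-case order. At low rank, depolarization has a dimension-free cost, while complete dephasing retains the cost of tomography.

The bounds also bear on step size. Suppose the tolerance is a fixed small fraction of the step strength, $\varepsilon=\alpha q$ with $r/d\le\alpha<c$. The first step then costs $\Theta(r^2/(\alpha^2q))$ copies. A finer step erases less information, but calibrating it to the same relative accuracy takes more data.

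## Appendix A. Recovery with a reference built from swaps

Scalars added to operators denote multiples of the identity. For $A,B\ge0$, we interpret $\operatorname{Tr}[A\log B]$ as the limit of $\operatorname{Tr}[A\log(B+\beta)]$ as $\beta\downarrow0$.

The measured relative entropy $D_{\rm M}$ is the supremum of the classical relative entropy over POVMs. It contracts under channels and satisfies $-2\log F_{\rm r}\le D_{\rm M}\le D$ on states.

We use Theorem 4.1 of Sutter et al. (2017). For every nonzero $B\ge0$ and every channel $\mathcal N$, there is a channel $\mathcal P_{B,\mathcal N}$, the averaged rotated Petz map, such that

$$
D_{\rm M}\bigl(\rho\,\|\,\mathcal P_{B,\mathcal N}(\mathcal N(\rho))\bigr)\le D(\rho\|B)-D(\mathcal N(\rho)\|\mathcal N(B))
\tag{8}
$$

for all states $\rho$ supported in $\operatorname{supp}B$. The operator $B$ need not have unit trace.

### A.1 The logarithmic sandwich

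For an operator $Z$ on an input system and the $n$ copies, put

$$
\mathcal M_\sigma(Z)=\operatorname{Tr}_{1,\dots,n}[(\mathbb I\otimes\sigma^{\otimes n})Z].
$$

**Lemma 7 (Logarithmic sandwich).** *Let $n\ge0$ and $\operatorname{rank}\sigma\le r$. Then $\mathcal M_\sigma(Y_n)=\sigma_n$. Moreover, for all $A,Z\ge0$ and $\beta\ge0$,*

$$
\operatorname{Tr}[(A\otimes\sigma^{\otimes n})\log(Y_n+\beta)]\ge\operatorname{Tr}[A\log(\sigma+\beta)],
\tag{9}
$$

$$
\operatorname{Tr}[(A\otimes\sigma^{\otimes n})\log Z]\le\operatorname{Tr}[A\log\mathcal M_\sigma(Z)].
\tag{10}
$$

*Proof.* Choose a purification $|\Psi\rangle\in Q\otimes E$ of $\sigma$ with $\dim E=r$. Let $\Pi_n$ project onto the symmetric subspace of $(Q\otimes E)^{\otimes n}$. Decomposing the symmetric group into cosets gives

$$
\Pi_{n+1}=\frac1{n+1}\Bigl(\mathbb I+\sum_{j=1}^n\operatorname{SWAP}^Q_{0j}\otimes\operatorname{SWAP}^E_{0j}\Bigr)(\mathbb I\otimes\Pi_n).
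$$

The partial trace of a swap is the identity, so

$$
\operatorname{Tr}_{E_0}\Pi_{n+1}=\frac{J_n+r}{n+1}\,(\mathbb I\otimes\Pi_n).
\tag{11}
$$

The subspace $\mathcal K=Q_0\otimes\operatorname{ran}\Pi_n$ is invariant under $J_n$. The left side of (11) is positive, so $J_n+r\ge0$ on $\mathcal K$. Hence $Y_n$ acts on $\mathcal K$ as $(J_n+r)/(n+1)$.

Define the isometry $W:Q_0\to\mathcal K$ by $W|\phi\rangle=|\phi\rangle|\Psi\rangle^{\otimes n}$. Then $\mathcal M_\sigma(Z)=W^\dagger(Z\otimes\mathbb I)W$. Since $\mathcal M_\sigma(\operatorname{SWAP}_{0j})=\sigma$, we obtain $\mathcal M_\sigma(Y_n)=\sigma_n$.

Next, trace out $E_0$ in the inequality $|\Psi\rangle\langle\Psi|^{\otimes(n+1)}\le\Pi_{n+1}$. By (11),

$$
W\sigma W^\dagger\le Y_n\quad\text{on }\mathcal K.
$$

For $\beta>0$, operator monotonicity of the logarithm gives

$$
W^\dagger\log(Y_n+\beta)W\ge W^\dagger\log(W\sigma W^\dagger+\beta)W=\log(\sigma+\beta).
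$$

This proves (9), with $\beta=0$ following by a limit. Finally, (10) is the operator Jensen inequality for the logarithm and the unital completely positive map $\mathcal M_\sigma$. $\square$

### A.2 Proof of Theorem 1

Let $\mathcal R$ apply $\mathcal P_{Y_n,\mathcal N\otimes\mathrm{id}}$ and then discard the copies. By (9),

$$
D(\rho\otimes\sigma^{\otimes n}\|Y_n)\le D(\rho\|\sigma)-nS(\sigma)<\infty,
$$

so the support condition in (8) holds. Since $\mathcal M_\sigma((\mathcal N\otimes\mathrm{id})Y_n)=\mathcal N(\sigma_n)$, inequality (10) gives

$$
D\bigl(\mathcal N(\rho)\otimes\sigma^{\otimes n}\|(\mathcal N\otimes\mathrm{id})Y_n\bigr)\ge D(\mathcal N(\rho)\|\mathcal N(\sigma_n))-nS(\sigma).
$$

Subtracting and applying (8) proves (1).

For an ensemble with average $\sigma$,

$$
\sum_xp_xD(\mathcal N(\rho_x)\|\mathcal N(\sigma_n))
=\chi(\mathcal N\mathcal E)+D(\mathcal N(\sigma)\|\mathcal N(\sigma_n))
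\ge\chi(\mathcal N\mathcal E)-\log\operatorname{Tr}\sigma_n.
$$

Averaging (1) and using $\operatorname{Tr}\sigma_n=(n+rd)/(n+1)$ proves (2). $\square$

## Appendix B. Recovery along depolarization

### B.1 Proof of Proposition 2

We may assume $\mathsf C_G(\omega)<\infty$. For a member $\rho$ of the ensemble, consider the flagged state and the reference

$$
\Omega=(1-q)\,\rho\otimes\eta\ \oplus\ q\,\tau\otimes\eta,\qquad B=G\oplus(\mathbb I-G).
$$

Discarding the flag sends $\Omega$ to $\mathcal D_{1-q}(\rho)\otimes\eta$ and sends $B$ to $\mathbb I$. Let $\mathcal P$ be the corresponding recovery channel, and put $\Omega'=\mathcal P(\mathcal D_{1-q}(\rho)\otimes\eta)$. Then (8) reads

$$
D_{\rm M}(\Omega\|\Omega')\le\mathsf C_G(\rho)-\mathsf H(\rho).
\tag{12}
$$

The channel $\mathcal R_G$ applies $\mathcal P$ and measures the flag. On the first outcome it returns the input system. On the second it returns the spare system, which is in state $\omega$. Its output is therefore $A+t\omega$, where $A$ is the subnormalized state of the first branch and $t=1-\operatorname{Tr}A$.

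Fix a POVM on $Q$, and let $\rho_y,A_y,\omega_y$ be the weights it assigns to $\rho,A,\omega$. In (12), measure the flag and apply this POVM on the first branch only. This gives

$$
\sum_y(1-q)\rho_y\log\frac{(1-q)\rho_y}{A_y}+q\log\frac qt\le\mathsf C_G(\rho)-\mathsf H(\rho).
$$

By the log-sum inequality,

$$
\begin{aligned}
\sum_y\rho_y\log\frac{\rho_y}{A_y+t\omega_y}
&\le\sum_y(1-q)\rho_y\log\frac{(1-q)\rho_y}{A_y}+\sum_yq\rho_y\log\frac{q\rho_y}{t\omega_y}\\
&\le\mathsf C_G(\rho)-\mathsf H(\rho)+qD(\rho\|\omega).
\end{aligned}
$$

The POVM was arbitrary, so the last expression bounds $-2\log F_{\rm r}(\rho,A+t\omega)$.

Now average over the ensemble. The function $\mathsf C_G$ is affine, the last term averages to $q\chi(\mathcal E)$, and

$$
\mathsf H(\omega)-\sum_xp_x\mathsf H(\rho_x)=(1-q)\chi(\mathcal E)-\chi(\mathcal D_{1-q}\mathcal E).
$$

Together these give (4). $\square$

### B.2 Proof of Theorem 3

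We apply Proposition 2 to the ensemble $\mathcal D_\lambda\mathcal E$. Its average $\omega=\mathcal D_\lambda(\sigma)$ can be prepared from one training copy. If $q=1$, returning $\omega$ has loss at most $\chi(\lambda)$, which is the budget. Assume from now on that $q<1$.

**The bound $2q$.** If $q\le1/2$, return the input. Since $\mathcal D_{\lambda'}(\rho_x)\ge(1-q)\mathcal D_\lambda(\rho_x)$, the loss is at most $-\log(1-q)\le2q$. If $q>1/2$, take $G=(1-q)\mathbb I$ in (4). The excess is then at most $h(q)\le2q$.

**The filter.** Put

$$
b=\frac{1-\lambda}{\lambda d},\qquad b'=\frac{1-\lambda'}{\lambda'd},\qquad
g_\kappa(s)=\frac{s+\kappa b}{s+\kappa b'}\quad(\kappa\ge1).
$$

Then $(1-q)\omega=\lambda'(\sigma+b)$ and $q/d=\lambda'(b'-b)$. Take $\eta=\sigma^{\otimes(n-1)}$ and $G=g_\kappa(Y_{n-1})$. With $s$ ranging over the $d$ eigenvalues of $\sigma$, define

$$
K_\kappa=-\lambda'\sum_s\bigl[(s+b)\log g_\kappa(s)+(b'-b)\log(1-g_\kappa(s))\bigr].
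$$

Since $g_1(s)$ is the posterior probability of the first flag value, $K_1=\mathsf H(\omega)$.

**The cost of using copies.** Expanding the logarithms gives

$$
\begin{aligned}
\mathsf C_G(\omega)/\lambda'={}&\operatorname{Tr}[((\sigma+b')\otimes\eta)\log(Y_{n-1}+\kappa b')]\\
&-\operatorname{Tr}[((\sigma+b)\otimes\eta)\log(Y_{n-1}+\kappa b)]-d(b'-b)\log(\kappa(b'-b)).
\end{aligned}
$$

Replacing $Y_{n-1}$ by $\sigma\otimes\mathbb I$ in this expression gives $K_\kappa/\lambda'$. Apply (10) to the first trace, using $\sigma_{n-1}\le\sigma+r/n$, and apply (9) to the second. We obtain

$$
\begin{aligned}
\mathsf C_G(\omega)-K_\kappa
&\le\lambda'\sum_s(s+b')\log\Bigl(1+\frac{r/n}{s+\kappa b'}\Bigr)\\
&\le\frac rn\sum_s\frac{s+b'}{s+\kappa b'}
\le\frac rn\min\Bigl\{d,\ r+\frac d\kappa\Bigr\}.
\end{aligned}
\tag{13}
$$

In the last step, each nonzero eigenvalue contributes at most $1$ and each zero eigenvalue contributes $1/\kappa$. Taking $\kappa=1$ proves the bound $rd/n$.

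**The cost of taking $\kappa>1$.** Zero eigenvalues contribute equally to $K_\kappa$ and $K_1$. For $s>0$ we have $g_\kappa(s)=g_1(s/\kappa)\le g_1(s)\le1$. Hence

$$
K_\kappa-K_1\le\lambda'\sum_{s>0}(s+b)\log\frac1{g_\kappa(s)}
\le\lambda'\sum_{s>0}(s+b)\frac{\kappa(b'-b)}{s+\kappa b}\le\frac{r\kappa q}d.
\tag{14}
$$

**The bound $3r\sqrt{q/n}$.** If $qn<r^2$, this follows from the bound $2q$. If $qn>d^2$, it follows from the bound $rd/n$. Otherwise take $\kappa=d/\sqrt{qn}\ge1$. By (13) and (14), the excess is at most

$$
\frac{r^2}n+2r\sqrt{\frac qn}\le3r\sqrt{\frac qn}.
$$

The choice among these channels depends only on the known parameters. $\square$

## Appendix C. The depolarizing lower bound

### C.1 Testing membership in an unknown subspace

Put $d'=d-1$, and fix $1\le k\le d'$ and $0<m<1$. Identify $|0\rangle^\perp$ with $\mathbb C^{d'}$. Let $\xi$ be the marginal on this space of a Haar-random unit vector in $\mathbb C^{d'}\otimes\mathbb C^k$. It has rank $k$ almost surely. Set

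$$
\sigma_\xi=(1-m)|0\rangle\langle0|+m\xi.
$$

**Lemma 8 (False acceptance of noise).** *For a fixed operator $0\le M\le\mathbb I$ on $Q^{\otimes(n+1)}$, let*

$$
a=\mathbb E\operatorname{Tr}[M(\xi\otimes\sigma_\xi^{\otimes n})],\qquad
f=\mathbb E\operatorname{Tr}[M(\tau\otimes\sigma_\xi^{\otimes n})].
$$

*Then*

$$
a^2\le2f\Bigl(1+\frac{mn}{k^2}\Bigr).
\tag{15}
$$

*Moreover, for every integer $\ell$ with $k\le\ell\le d'$,*

$$
a\le\frac{4\ell}kf+\Bigl(\frac{30mn}{k\ell}\Bigr)^\ell.
\tag{16}
$$

*Proof.* Expand $\sigma_\xi^{\otimes n}$ according to the set $U$ of copies in state $\xi$. Its size $N$ is binomial with parameters $n,m$. Fixing the other copies to $|0\rangle$ compresses $M$ to an operator $0\le M_U\le\mathbb I$ on $(\mathbb C^{d'})^{\otimes(N+1)}$. Write

$$
\omega_N=\mathbb E\,\xi^{\otimes N},\qquad
\nu_N=\frac{\mathbb I}{d'}\otimes\omega_N,\qquad
a_U=\operatorname{Tr}M_U\omega_{N+1},\qquad f_U=\operatorname{Tr}M_U\nu_N.
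$$

Then $a=\mathbb E_Ua_U$, and $\mathbb E_Uf_U\le2f$ because $d'\ge d/2$.

We have $\omega_N=\operatorname{Tr}_{E^N}\Pi_N/\operatorname{Tr}\Pi_N$, where now $\dim E=k$ and $\operatorname{Tr}\Pi_N=\binom{N+kd'-1}{N}$. Identity (11) therefore gives

$$
\omega_{N+1}=\Lambda\nu_N,\qquad\Lambda=\frac{d'(J_N+k)}{N+kd'}.
\tag{17}
$$

The operators $\Lambda$ and $\nu_N$ commute, since they and their product are Hermitian.

*Second moment.* The mean purity is $\mathbb E\operatorname{Tr}\xi^2=(d'+k)/(kd'+1)\le1/k+1/d'$. Thus

$$
\operatorname{Tr}\Lambda^2\nu_N=\operatorname{Tr}\Lambda\omega_{N+1}
=\frac{d'(k+N\,\mathbb E\operatorname{Tr}\xi^2)}{N+kd'}\le1+\frac N{k^2}.
$$

Cauchy–Schwarz and $M_U^2\le M_U$ give $a_U^2\le f_U(1+N/k^2)$. A second application of Cauchy–Schwarz, over $U$, proves (15).

*Tail.* We use two standard facts about the symmetric group (Okounkov and Vershik, 1996). When the $N$ copies lie in the isotypic component of a Young diagram $\mu$, the eigenvalues of the Jucys–Murphy element $J_N$ are contents of boxes addable to $\mu$. In particular they are at most $\mu_1$. Also, if $\mu_1\ge\ell$, the irreducible representation $\mu$ contains a nonzero vector fixed by all permutations of $\ell$ given letters.

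Let $B$ project the copies onto the components with $\mu_1\ge\ell$. It commutes with $J_N$ and $\nu_N$. On its kernel, $\Lambda\le(\ell+k)/k\le2\ell/k$. By (17),

$$
a_U\le\frac{2\ell}kf_U+\operatorname{Tr}B\omega_N.
\tag{18}
$$

For a set $R$ of $\ell$ copies, let $P_R$ be its symmetrizer. The sum $\sum_RP_R$ is central, so it acts on each irreducible representation as the scalar $\sum_R\operatorname{rank}P_R/\dim\mu$. If $\mu_1\ge\ell$, the ranges of the $P_R$ span a nonzero invariant subspace, hence the whole representation. The scalar is then at least $1$. This shows that $B\le\sum_RP_R$.

On the symmetric subspace $J_j=j$, so iterating (17) gives

$$
\operatorname{Tr}P_R\omega_N=\frac1{\ell!}\prod_{j=0}^{\ell-1}\frac{(k+j)(d'+j)}{kd'+j}\le\frac{(4\ell/k)^\ell}{\ell!}.
$$

Finally, $\mathbb E\binom N\ell\le(mn)^\ell/\ell!$ and $\ell!\ge(\ell/e)^\ell$. Hence $\mathbb E\operatorname{Tr}B\omega_N\le(4e^2mn/(k\ell))^\ell$. Since $4e^2<30$, averaging (18) proves (16). $\square$

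### C.2 Proof of Theorem 4

Define

$$
j(u,v)=\frac u2\log\frac{2u}{u+v}+\frac v2\log\frac{2v}{u+v}.
$$

This is the contribution of one outcome, with conditional probabilities $u$ and $v$, to the mutual information with a fair bit. It is nonnegative, continuous and homogeneous of degree one. It satisfies $j(0,v)=\frac v2\log2$ and $j(u,v)\le\frac{(u-v)^2}{2(u+v)}$.

By uniform continuity, fix $\theta_0>0$ such that

$$
j(\theta,\theta+y)\ge\frac y2\log2-0.004\qquad(0\le\theta\le\theta_0,\ \tfrac12\le y\le1).
\tag{19}
$$

Set $\delta=\min\{\theta_0/100,e^{-15}\}$ and $c_0=\delta^2$, and assume $d\ge2/\delta$. Put

$$
\ell=\lfloor\delta d\rfloor,\qquad k=\min\{r-1,\ell\},\qquad w=\frac{qk}d.
$$

Then $\ell\ge\max\{2,\delta d/2\}$ and $k\ge\delta r/2$.

Both ensembles below consist of two commuting states $\rho_0,\rho_1$ with average $\sigma_\xi$, which has rank $k+1\le r$. In both, $\rho_0=|0\rangle\langle0|$.

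Fix a reverse step $\mathcal R$ and apply Lemma 8 to $M=\mathcal R^\dagger(\mathbb I-|0\rangle\langle0|)$. Let $u_x$ be the probability, averaged over $\xi$, that the output for label $x$ is found outside $|0\rangle$. The noise branch alone gives

$$
u_0\ge qf.
\tag{20}
$$

It suffices to bound $\mathbb E_\xi(L-\Delta)$ from below.

**Case 1: $qn\le\delta^2d^2$.** Take equal priors and

$$
\rho_1=(1-A)|0\rangle\langle0|+A\xi,\qquad A=\frac1{100}\min\Bigl\{q,\ k\sqrt{\frac qn}\Bigr\},\qquad m=\frac A2.
$$

*The budget.* The initial information is

$$
j(0,A)+j(1,1-A)\le\frac A2\log2+\frac{A^2}2.
$$

After the noise, measuring the support projector of $\xi$ retains information at least $j(w,w+(1-q)A)$. Moreover,

$$
\frac wA=100\max\Bigl\{\frac kd,\frac{\sqrt{qn}}d\Bigr\}\le\theta_0.
$$

Using (19), $q\le1/2$ and $A\le1/200$, we get

$$
\Delta\le A\Bigl(\frac q2\log2+\frac A2+0.004\Bigr)\le0.18A.
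$$

*The loss.* By linearity, $u_1\le u_0+Aa$. By (15) and (20),

$$
Aa\le\sqrt{Au_0}\,\sqrt{\frac{2A}q+\frac{A^2n}{qk^2}}\le0.2\sqrt{Au_0}.
$$

Therefore $\sqrt{u_1}\le\sqrt{u_0}+0.1\sqrt A$.

If a projector has probabilities $v$ and $u$ in two states, monotonicity of fidelity gives

$$
-2\log F_{\rm r}\ge2(1-F_{\rm r})\ge(\sqrt v-\sqrt u)^2.
$$

The last expression is convex in $u$, so we may average over $\xi$:

$$
\mathbb EL\ge\frac{u_0+(\sqrt A-\sqrt{u_1})^2}2\ge\frac{(\sqrt A-\sqrt{u_1}+\sqrt{u_0})^2}4\ge0.2A.
$$

The mean excess is at least $0.02A$. Since $k\ge\delta r/2$, this proves (6) in Case 1.

**Case 2: $qn>\delta^2d^2$.** Here hypothesis (b) holds. Take $\rho_1=\xi$ with prior probability

$$
m=\frac{\alpha k\ell}n,\qquad\alpha=\frac{e^{-4/\delta}}{900}.
$$

Since $\alpha\le\delta$, we have $m\le w\le1/2$. Since $\ell\ge2$ and $n\le e^d$, the error term in (16) satisfies

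$$
(30\alpha)^\ell\le\alpha(30\sqrt\alpha)^\ell=\alpha e^{-2\ell/\delta}\le\alpha e^{-d}\le m.
$$

*The loss.* We have $u_1=(1-q)a+qf\le(4\ell/k)f+m$. Together with (20), this gives

$$
(1-m)u_0\ge\frac{qk}{8\ell}u_1-m.
$$

For each $\xi$, the loss on label $0$ is at least the output weight outside $|0\rangle$. The squared fidelity on label $1$ is at most the output weight outside $|0\rangle$. Jensen's inequality therefore yields

$$
\mathbb EL\ge(1-m)u_0-m\log u_1\ge\frac{qk}{8\ell}u_1-m-m\log u_1.
$$

Minimizing over $u_1>0$, we obtain

$$
\mathbb EL\ge m\log\frac{qk}{8\ell m}\ge m\Bigl[\log\frac wm+\log\frac1{8\delta}\Bigr].
\tag{21}
$$

*The budget.* Let $Z\in\{0,1\}$ be the outcome of measuring the support projector of $\xi$ after the noise. The clean states are orthogonal, so $\Delta\le H(X|Z)$. We have

$$
\Pr(Z=1)\le w+m\le2w,\qquad \beta:=\Pr(Z=0\mid X=1)=q-w\le q.
$$

Applying $h(p)\le p\log(e/p)$ to each posterior gives

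$$
H(X|Z)\le m\Bigl[1+h(\beta)+\log\frac1m+(1-\beta)\log(2w)\Bigr].
$$

By (b) and $q\le1/2$,

$$
\beta\log\frac1w\le q\log\frac1q+q\log\frac dr+q\log\frac rk\le\frac1e+1+\frac12\log\frac2\delta.
$$

Hence

$$
\Delta\le m\Bigl[\log\frac wm+4.2+\frac12\log\frac1\delta\Bigr].
$$

Subtract this from (21) and use $\delta\le e^{-15}$. The mean excess is at least $m\ge\alpha\delta^2rd/(4n)$, which proves (6) in Case 2. $\square$

## Appendix D. The dephasing lower bound and the copy costs

### D.1 Two auxiliary estimates

The first is the transposition bound of Buscemi et al. (2003), which we prove in the form needed. Let $v$ be a uniform unit vector in $\mathbb C^k$, and let $\mathcal T$ be completely positive and trace-nonincreasing. Then

$$
\mathbb E\,\langle v|\mathcal T(|\bar v\rangle\langle\bar v|^{\otimes N})|v\rangle\le\frac{N+1}{N+k}.
\tag{22}
$$

Indeed, let $C\ge0$ be the unnormalized Choi matrix of $\mathcal T$, so that $\operatorname{Tr}_{\rm out}C\le\mathbb I$. Let $\Pi_N$ now denote the symmetric projector on $(\mathbb C^k)^{\otimes N}$. The left side equals $\operatorname{Tr}[C\Pi_{N+1}]/\operatorname{Tr}\Pi_{N+1}$. Since $\Pi_{N+1}\le\Pi_N\otimes\mathbb I$, it is at most $\operatorname{Tr}\Pi_N/\operatorname{Tr}\Pi_{N+1}=(N+1)/(N+k)$.

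The second is covariance concentration. For independent uniform unit vectors $v_1,\dots,v_{d'}\in\mathbb C^k$ with $k\le d'$,

$$
\mathbb E\Bigl\|\frac1{d'}\sum_i|v_i\rangle\langle v_i|\Bigr\|_\infty\le\frac{1+C_1\sqrt{k/d'}}k,
\tag{23}
$$

where $C_1$ is universal. This follows from Theorems 3.4.6 and 4.7.1 of Vershynin (2018), applied to the sphere of $\mathbb R^{2k}$. To pass to the complex case, write $|\langle u|v\rangle|^2$ as a sum of two squared real inner products.

### D.2 Proof of Theorem 5

Put $d'=d-1$ and $\eta=0.01$. Choose a universal $\delta_1\in(0,\eta^2]$ with $C_1\sqrt{\delta_1}\le\eta$. Set

$$
k=\min\{r-1,\lfloor\delta_1d'\rfloor\},\qquad m=\min\Bigl\{\frac12,\frac{\eta kd'}n\Bigr\}.
$$

For $d$ large, $k\ge2$ and $kd'$ is at least a universal multiple of $rd$.

Draw $v_1,\dots,v_{d'}$ as in (23), and define

$$
V=\frac1{\sqrt{d'}}\sum_{i=1}^{d'}|i\rangle\langle v_i|,\qquad\pi_x=\|Ve_x\|^2\quad(1\le x\le k),
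$$

where $e_x$ is the standard basis of $\mathbb C^k$. The ensemble contains $|0\rangle$ with probability $1-m$ and $Ve_x/\sqrt{\pi_x}$ with probability $m\pi_x$. Its average is

$$
\sigma=(1-m)|0\rangle\langle0|+mVV^\dagger,
$$

which has rank at most $r$. By (23), $\mathbb E\|V\|_\infty^2\le(1+\eta)/k$.

**The budget.** Let $I$ be the basis outcome produced by $\mathcal Z$. Since $\chi(\mathcal E)\le H(X)$, we have $\Delta\le H(X|I)$. The outcome $0$ determines the label. Given $I=i\ge1$, the posterior is $(|\langle v_i|e_x\rangle|^2)_x$. This vector is uniform on the simplex and has mean entropy $\sum_{j=2}^k1/j$. Therefore

$$
\mathbb E\Delta\le m\sum_{j=2}^k\frac1j\le m(\log k-0.19).
\tag{24}
$$

**Reducing the loss to a column overlap.** Fix $\mathcal R$, and let $\zeta_i=\mathcal R(|i\rangle\langle i|\otimes\sigma^{\otimes n})$. The squared fidelity for label $x\ge1$ is $z_x/\pi_x^2$, where

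$$
z_x=\frac1{d'}\sum_i|\langle v_i|e_x\rangle|^2\,\langle e_x|V^\dagger\zeta_iV|e_x\rangle.
$$

The log-sum inequality and $H(\pi)\le\log k$ give $L\ge-m\log(k\sum_xz_x)$. By Jensen's inequality,

$$
\mathbb EL\ge-m\log\Bigl(k\,\mathbb E\sum_xz_x\Bigr).
\tag{25}
$$

Multiplying $V$ on the right by a unitary preserves its law and leaves $\sigma$, and hence every $\zeta_i$, unchanged. Averaging over this unitary gives

$$
\mathbb E\sum_xz_x=\frac1{(k+1)d'}\sum_i\mathbb E\bigl[\operatorname{Tr}(V^\dagger\zeta_iV)+\langle v_i|V^\dagger\zeta_iV|v_i\rangle\bigr].
\tag{26}
$$

The first term in brackets has mean at most $(1+\eta)/k$.

**Bounding the column overlap.** Fix $i$, and condition on $V_i=(\mathbb I-|i\rangle\langle i|)V$, which is independent of $v_i$. A purification of $\sigma$ is

$$
|\Psi\rangle=\sqrt{1-m}\,|0\rangle|e_0\rangle+\sqrt{\frac m{d'}}\sum_j|j\rangle|\bar v_j\rangle
=\sqrt{1-\frac m{d'}}\,|\Psi_i\rangle+\sqrt{\frac m{d'}}\,|i\rangle|\bar v_i\rangle.
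$$

Here $e_0$ is an additional basis vector. The unit vector $\Psi_i$ depends only on $V_i$ and has no component on $|i\rangle$.

Now average over the global phase of $v_i$, which does not change $|v_i\rangle\langle v_i|$. The state $|\Psi\rangle^{\otimes n}$ becomes a mixture over $N\sim\operatorname{Bin}(n,m/d')$ of isometric images of $|\bar v_i\rangle^{\otimes N}$. The isometries depend only on $V_i$ and $N$.

The map $\zeta\mapsto V_i^\dagger\zeta V_i/\|V_i\|_\infty^2$ is completely positive and trace-nonincreasing, so (22) applies. Also $\|V_i\|_\infty\le\|V\|_\infty$ and $\mathbb EN\le\eta k$. Hence

$$
\mathbb E\langle v_i|V_i^\dagger\zeta_iV_i|v_i\rangle\le\mathbb E\|V_i\|_\infty^2\cdot\frac{1+\mathbb EN}k\le\frac{1+\eta}k\Bigl(\frac1k+\eta\Bigr).
$$

We have $Vv_i=V_iv_i+|i\rangle/\sqrt{d'}$ and $1/d'\le\eta^2/k$. Minkowski's inequality therefore gives

$$
\mathbb E\langle v_i|V^\dagger\zeta_iV|v_i\rangle
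\le\frac{1+\eta}k\Bigl(\sqrt{\tfrac1k+\eta}+\eta\Bigr)^2\le\frac{1+\eta}k\Bigl(\frac1k+4\eta\Bigr).
$$

Substituting in (26) yields

$$
k\,\mathbb E\sum_xz_x\le\frac{(1+\eta)(1+4\eta)}k.
$$

By (25), $\mathbb EL\ge m(\log k-5\eta)$. Together with (24), the mean excess is at least $0.14m$. This proves (7). $\square$

### D.3 Proof of Corollary 6

The upper bounds follow from (2) and (5). The dephasing lower bound follows from (7). For the depolarizing rows, suppose that $\mathsf{Ex}_{n,r}(\mathcal D_{1-q})\le\varepsilon<cq$.

Consider the first row. If $qn>c_0d^2$, then $n>c_0qr^2/\varepsilon^2$, because $d\ge qr/\varepsilon$. Otherwise (6) applies and $rd/n\ge r\sqrt{q/n}$. This forces $n\ge c^2qr^2/\varepsilon^2$.

Consider the second row. If $n>e^d$, then $n>rd/\varepsilon$. Otherwise (6) gives $n\ge\min\{c^2qr^2/\varepsilon^2,\ c\,rd/\varepsilon\}$. This is at least $c^2rd/\varepsilon$, because $\varepsilon\le qr/d$. $\square$

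## Appendix E. Scope and limitations

The results count physical copies. They do not apply to a learner that is given the density matrices of its training states, so they do not conflict with the exact-loss generalization theorem of Qian et al. (2026). The upper bounds assume a known rank bound and consume fresh copies at each use of a reverse step. We make no claim about gate complexity or endpoint coverage.

Theorem 3 covers all depolarizing steps, while Theorem 4 concerns the step that starts from the clean ensemble. We do not determine the depolarizing rate for $q>1/2$, or when both (a) and (b) fail. The lower bounds are worst-case statements for the unclipped loss, and their constants are small and have not been optimized.
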